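\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\wass}{W}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathsf Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cls}{\mathcal P_d}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Limits of Wasserstein bounds for denoising diffusion probabilistic models beyond log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

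\begin{document}
\maketitle

\begin{abstract}
For log-concave targets, $N$ steps of the denoising diffusion probabilistic model (DDPM) achieve a 2-Wasserstein error of order $\sqrt d/N$, up to logarithms. We determine how far this extends. We consider exact scores and targets with a dimension-free Poincar\'e inequality whose noised densities $\pi_t$ have Lipschitz scores and satisfy $\nabla^2\log\pi_t\preceq KI_d$. Log-concavity is the case $K=0$. We count the steps needed for error $\eps\sqrt d$ under the best variance schedule.
(i) For every $\gamma<1/4$ there are a constant $K$ and targets on which every schedule needs $d^\gamma$ steps. Conversely, $O(d^{1/4}\log^{3/2}d)$ steps suffice for every $K$, so the exponent $1/4$ is sharp.
(ii) The rate $\sqrt d/N$ holds if and only if $K<1$.
(iii) At $K=1$ the optimal number of steps is of order $\eps^{-1}\log^2d$, while the cosine schedule needs at least order $d^{1/8}$.
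In our examples the sampler mistakes its own discretization bias for evidence about a latent variable, and moves to a very rare part of the target.

\vspace{2mm}
\noindent\textit{Keywords}: cosine schedule, F\"ollmer process, Hermite polynomial, lower bound, Poincar\'e inequality, sampling error.
\end{abstract}

\section{Introduction}

A diffusion model generates a sample by evaluating a score function many times in succession, so its cost is governed by the number of steps. For the denoising diffusion probabilistic model (DDPM) of \cite{HJA20}, a 2-Wasserstein error of order $\sqrt d/N$ after $N$ steps in dimension $d$ has become the benchmark. It means that a given accuracy per coordinate can be reached in a number of steps that does not depend on $d$.

Up to logarithms, this rate has been proved under several regularity assumptions \cite{AVD25,St26,Ko26,ZPW26}; see \cite{VD26} for deterministic samplers. Koike \cite{Ko26} observed that the usual assumptions force the target to satisfy a quadratic transportation cost inequality. He then showed that this inequality is not necessary, by obtaining the same rate for log-concave targets with bounded covariance. Such targets have a one-sided Lipschitz score at every noise level. By the recent solution of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL26}), they also have a bounded Poincar\'e constant. Each property is known to improve bounds in total variation or Kullback--Leibler divergence \cite{JZL25,Wa26,GMRR26}. It is therefore natural to expect that the two together give the rate $\sqrt d/N$.

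We show that they do not, and we locate the boundary. Let $K$ be the one-sided Lipschitz constant of the score. First, for a large but dimension-free $K$, we construct targets on which the exact-score DDPM has error of order $\sqrt d$, under every variance schedule, unless $N$ is a power of $d$ (Theorem \ref{thm:poly}). The power tends to $1/4$ as $K\to\infty$, which is optimal. Second, the rate $\sqrt d/N$ persists for all $K<1$ (Theorem \ref{thm:upper}) and fails at $K=1$ (Theorem \ref{thm:crit}). Third, we find the exact order of the number of steps at $K=1$ (Corollary \ref{cor}).

The closest earlier lower bounds in Wasserstein distance use Gaussian targets \cite[Proposition 6]{GNZ25}, \cite[Proposition 3.1]{Ko26}, and so cannot exceed the benchmark rate. The query lower bounds of \cite{XP26,Q26} apply to more general algorithms, but they concern total variation and rely on inexact scores. We know of no earlier example in which a dimension-free Poincar\'e inequality and exact, uniformly Lipschitz scores still leave a dimension-dependent cost for accuracy per coordinate.

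Our targets are mixtures over a scalar parameter $u$. In high dimensions, the score of such a mixture in effect estimates $u$ from the current iterate. A Poincar\'e inequality allows a distant value of $u$ to have prior weight $e^{-O(\sqrt d)}$. The variance bias of the DDPM can produce a log-likelihood ratio of order nearly $d/N^2$ in favor of that value. The two balance at $N=d^{1/4}$. The main difficulty is to realize this with a score that is Lipschitz at all points and all times. We do so with Hermite polynomial perturbations of the Gaussian that are log-concave in $u$ and are preserved by noising. Throughout, we follow \cite{Ko26} in treating the DDPM as an Euler scheme for the F\"ollmer process.

Section \ref{sec:setting} defines the sampler and the class of targets. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Appendix \ref{sec:app} proves the auxiliary lemmas.

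\paragraph{Notation}
We use $|\cdot|$ for the Euclidean norm, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ for moments, $\preceq$ for the order on symmetric matrices, and $\wass_p$ for the $p$-Wasserstein distance. A random vector inside $\wass_p$ stands for its law. The standard normal density on $\R^m$ is $\phi_m$, and $Z$ is a standard normal vector independent of everything else. The Poincar\'e constant of $P$ is the least $A$ such that $\Var_P(g)\leq A\int|\nabla g|^2\dd P$ for all smooth compactly supported $g$. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The dependence of $C$ is specified where it is used.

\section{Setting}\label{sec:setting}

Let $P^*$ be a centered distribution on $\R^d$ and let $\xi\sim P^*$. For $0<t<1$, let $\pi_t$ be the density of $\sqrt t\,\xi+\sqrt{1-t}\,Z$, and put $f_t=\pi_t/\phi_d$. Given times $0<t_0<\dots<t_N\leq1$, set
\[
h_i=t_{i+1}-t_i,\qquad \beta_i=h_i/t_{i+1}.
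\]
We also set $t_{-1}=0$, so that $h_{-1}=t_0$ and $\beta_{-1}=1$. We study the sampler of \cite{Ko26} with the exact score and the correct initial mean:
\begin{equation}\label{ddpm}
\Y_0\sim N(0,I_d),\qquad
\Y_{i+1}=\frac{\Y_i+\beta_i\nabla\log\pi_{t_i}(\Y_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}\,Z_i\quad(0\leq i<N).
\end{equation}
Here $\Y_0,Z_0,Z_1,\dots$ are independent standard normal vectors.

\subsection{Variance schedule}

Any deterministic sequence $(t_i)_{i=0}^N$ as above, with $N\geq1$, is called an \emph{$N$-step schedule}. Our lower bounds place no further restriction on it. In particular, it may depend on $P^*$ and may stop early. Two families will be singled out.

\begin{example}[Cosine schedule \cite{ND21}]\label{ex:cos}
For $s\in[0,1]$, take $t_i=\sin^2\frac{\pi i}{2N(1+s)}$ for $1\leq i\leq N$, and any $t_0\in(0,t_1)$.
\end{example}

\begin{example}[Dyadic schedule]\label{ex:dyadic}
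For positive integers $J,n_0,\dots,n_{J-1}$, put $s_j=2^{j-J}$. Start at $t_0=s_0$ and divide $[s_j,s_{j+1}]$ into $n_j$ equal steps. Then $N=\sum_jn_j$ and $t_N=1$.
\end{example}

\subsection{Assumptions on the target}

\begin{definition}
For $K\geq0$ and $\Lambda\geq1$, let $\cls(K,\Lambda)$ be the set of centered distributions on $\R^d$ that have Poincar\'e constant at most $\Lambda$ and satisfy
\begin{equation}\label{hess}
-\Lambda I_d\preceq\nabla^2\log\pi_t(y)\preceq KI_d\qquad\text{for all }0<t<1,\ y\in\R^d.
\end{equation}
Let $N^*=N^*(d,K,\Lambda,\eps)$ be the least $N$ for which some $N$-step schedule gives $\wass_2(\Y_N,P^*)\leq\eps\sqrt d$ for all $P^*\in\cls(K,\Lambda)$.
\end{definition}

The upper bound in \eqref{hess} is the condition $\nabla^2\log f_t\preceq tL(t)I_d$ of \cite{Ko26} with $L(t)=(K+1)/t$. Theorems 3.1--3.3 of that paper concern integrable $L$, and its Theorems 3.5 and 3.6 treat $K=0$.

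\section{Main results}\label{sec:main}

We begin with the polynomial lower bound.

\begin{theorem}\label{thm:poly}
For each $k\in\{4,8,16,\dots\}$ there are positive constants $K_k,c_k,d_k$ with the following property. For every $d\geq d_k$ there is a target $P^*\in\cls(K_k,8)$ such that
\[
\wass_2(\Y_N,P^*)\geq\wass_1(\Y_N,P^*)\geq c_k\sqrt d
\]
for every schedule with $N\leq c_k\,d^{\frac14-\frac1{2k}}$ steps.
\end{theorem}

\begin{proof}See Section \ref{pr:poly}.\end{proof}

Returning a standard normal vector already has error $O(\sqrt d)$. So in this range of $N$ the DDPM gains at most a constant factor over doing nothing. In particular, no bound of the form $C\sqrt d\,N^{-a}\log^b(dN)$ with $a>0$ holds on $\cls(K_4,8)$.

A weaker failure occurs as soon as $K=1$, for a simple target.

\begin{theorem}\label{thm:crit}
Let $d\geq4$, let $U$ have density $\sqrt d\,u^{\sqrt d-1}$ on $(0,1)$, and let $P^*$ be the law of $\sqrt{1+U}\,Z$. Then $P^*\in\cls(1,3)$, and $\nabla\log\pi_t$ is $1$-Lipschitz for all $t$. There is a universal constant $C$ such that, for every schedule and every $\tau\in(0,1)$,
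\begin{equation}\label{crit}
\frac{\wass_2(\Y_N,P^*)}{\sqrt d}\geq\frac19\min\Bigl\{1,\sum_{-1\leq i<N:\ t_{i+1}\geq\tau}\beta_i^2\Bigr\}-\frac{C}{\tau^2\sqrt d}.
\end{equation}
\end{theorem}

\begin{proof}See Section \ref{pr:crit}.\end{proof}

\begin{rmk}[Variance schedule]
The bounds in \cite{Ko26} need the $h_i$ to be small, but not the $\beta_i$. This is why they cover the cosine schedule. By \eqref{crit}, that feature is lost at $K=1$. In Example \ref{ex:cos} with $N\geq2$ we have $\beta_1\geq1/2$ and $t_2\geq N^{-2}$. Taking $\tau=N^{-2}$ gives
\[
\wass_2(\Y_N,P^*)\geq\sqrt d/36-CN^4.
\]
Thus the cosine schedule needs at least order $d^{1/8}$ steps on this target.
\end{rmk}

The next theorem shows that both examples are extremal.

\begin{theorem}\label{thm:upper}
Let $0<\eps\leq1/2$. The following bounds hold with a constant $C$ depending only on $K$ and $\Lambda$.
\begin{enumerate}
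\item[(a)] If $K<1$, then $N^*\leq C\eps^{-1}$ for all $d$.
\item[(b)] If $K\geq1$ and $d\geq C\eps^{-6}$, then $N^*\leq C\eps^{-1}(d/\eps^6)^{(K-1)/4}\log^2d$.
\item[(c)] For every $K$, if $d\geq C\eps^{-6}$, then $N^*\leq C\eps^{-3/2}d^{1/4}\log^{3/2}d$.
\end{enumerate}
\end{theorem}

\begin{proof}See Section \ref{pr:upper}.\end{proof}

\begin{rmk}[The threshold]
An error created near time $s$ has size $\sqrt d\,s^{3/2}$ times the relative step size. The synchronous coupling used in \cite{Ko26} amplifies it by $s^{-1-K}$, which would give (a) only for $K<1/2$. Lemma \ref{lem:kernel} lowers the amplification to $s^{-1-K/2}$.
\end{rmk}

\begin{corollary}\label{cor}
Fix $\Lambda\geq8$. For sufficiently small $\eps$ and $d\geq C\eps^{-6}$, with constants depending only on $K$ and $\Lambda$,
\[
N^*\asymp\frac1\eps\quad\text{if }K<1,\qquad\qquad N^*\asymp\frac{\log^2d}{\eps}\quad\text{if }K=1.
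\]
Moreover,
\[
\lim_{K\to\infty}\ \lim_{\eps\downarrow0}\ \limsup_{d\to\infty}\frac{\log N^*}{\log d}=\frac14,
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

\begin{proof}See Section \ref{pr:cor}.\end{proof}

\begin{rmk}[Scope]
The lower bounds concern the sampler \eqref{ddpm}, not arbitrary score-based algorithms. They concern accuracy per coordinate, and say nothing new when $N\gtrsim\sqrt d$. We have not optimized $K_k$, and we do not know the smallest $K$ at which polynomial growth begins.
\end{rmk}

\section{Proofs of the main results}\label{sec:proof}

\subsection{The F\"ollmer process and mixtures}

We recall some facts from \cite[Section 4.1]{Ko26}. Put $v(t,x)=t^{-1/2}\nabla\log f_t(x/\sqrt t)$. The F\"ollmer process starts at $X_0=0$ and solves
\begin{equation}\label{sde}
\mathrm dX_t=v(t,X_t)\dd t+\mathrm dW_t,
\end{equation}
where $W$ is a Brownian motion. It satisfies $X_t/\sqrt t\sim\pi_t$ and $X_1\sim P^*$. The rescaled iterates $\hat X_{t_i}=\sqrt{t_i}\,\Y_i$ can be realized as its Euler scheme:
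\begin{equation}\label{euler}
\hat X_{t_0}=W_{t_0},\qquad \hat X_{t_{i+1}}=\hat X_{t_i}+h_iv(t_i,\hat X_{t_i})+W_{t_{i+1}}-W_{t_i}.
\end{equation}
We write $\mathcal F_i$ for the information available at time $t_i$.

The Poincar\'e inequality for both examples comes from a standard variance decomposition, proved in Appendix \ref{app:mix}.

\begin{lemma}\label{lem:mix}
Let $\rho$ have density proportional to $e^{-pz}$ on $[0,z_0)$, where $p>0$ and $z_0\leq\infty$. Let $P_z$ have a positive density $q_z(x)$, smooth in $(z,x)$, and Poincar\'e constant at most $A$. Suppose that $\partial_z\log q_z$ has mean zero and variance at most $I$ under $P_z$. Then $\int P_z\,\rho(\mathrm dz)$ has Poincar\'e constant at most $A(1+4I/p^2)$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:poly}}\label{pr:poly}

In this subsection, constants depend only on $k$.

Let $\mathcal H_r(\R^m)$ be the space of Hermite polynomials of degree $r$. Its elements are the polynomials $\psi(x)=\E\bar\psi(x+\mathrm iZ)$, where $\bar\psi$ is a real homogeneous polynomial of degree $r$. Then $\bar\psi$ is the leading part of $\psi$. The polynomial $\Psi(t,x)=\E\bar\psi(x+\mathrm i\sqrt tZ)=t^{r/2}\psi(x/\sqrt t)$ satisfies
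\begin{equation}\label{heat}
\E\Psi(t+h,x+\sqrt hZ)=\Psi(t,x),\qquad|\nabla\Psi(t,x)|\lesssim(\sqrt t+|x|)^{r-1}.
\end{equation}
The next two lemmas supply the building block. They are proved in Appendices \ref{app:pair} and \ref{app:g}.

\begin{lemma}\label{lem:pair}
For each $k\in\{2,4,8,\dots\}$ there are $m\geq1$, $\psi\in\mathcal H_k(\R^m)$ and $\chi\in\mathcal H_{2k}(\R^m)$ such that $\bar\psi,\bar\chi>0$ on $\R^m\setminus\{0\}$ and
\begin{equation}\label{disc}
\psi(x)^2-4\chi(x)\gtrsim(1+|x|)^{2k}\qquad\text{for all }x\in\R^m.
\end{equation}
For $k=2$ one can take $m=1$ and $\psi(x)=x^2-1$.
\end{lemma}

\begin{lemma}\label{lem:g}
For such a pair, put $g_a=1+a\psi+a^2\chi$. There are $a_0\in(0,1]$ and $C_0>0$ such that, for $0\leq a\leq a_0$:
\begin{enumerate}
\item[(i)] $g_a\geq1/2$ and $-\frac12I_m\preceq\nabla^2\log g_a\preceq\frac12I_m$;
\item[(ii)] $|\nabla\log g_a(x)|\leq C_0\min\{a(1+|x|)^{k-1},\,a^{1/k}\}$;
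\item[(iii)] $(a,x)\mapsto\log g_a(x)-C_0|x|^2$ is concave on $[0,a_0]\times\R^m$.
\end{enumerate}
\end{lemma}

The function $g_a\phi_m$ is an even probability density. By \eqref{heat} and the symmetry of the Ornstein--Uhlenbeck semigroup, the family is preserved by noising:
\begin{equation}\label{self}
\zeta\sim g_a\phi_m\quad\Longrightarrow\quad\sqrt s\,\zeta+\sqrt{1-s}\,Z\sim g_{s^{k/2}a}\,\phi_m\qquad(0\leq s\leq1).
\end{equation}

\paragraph{Step 1: the target.}
Let $g_a$ be the family on $\R^m$ for the given $k$, with associated polynomial $\Psi$. Let $\tilde g_a$ be the family on $\R$ for $k=2$. Choose $a_0$ and $C_0$ to suit both. We may assume $d=n(m+1)$: otherwise we append at most $m$ independent standard normal coordinates, which do not affect the evolution of the others. Define
\begin{equation}\label{par}
\tau=n^{-\frac1{2k}},\qquad\kappa=n^{-\frac14+\frac1{2k}},\qquad\text{so that}\quad\kappa^2=\tau^{k-2}\quad\text{and}\quad n\kappa^2\tau^2=\sqrt n.
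\end{equation}
For $u\in[0,a_0]$, let $P_u$ be the law of $(\zeta_1,\dots,\zeta_n,\sqrt2\zeta_1',\dots,\sqrt2\zeta_n')$, where all entries are independent, $\zeta_j\sim g_u\phi_m$ and $\zeta_j'\sim\tilde g_{\kappa u}\phi_1$. By Lemma \ref{lem:g}(i), the Fisher information of $(P_u)$ is at most $C_1n$ for some $C_1\geq1$. Put
\[
p=2\sqrt{C_1n},\qquad\rho(\mathrm du)\propto e^{pu}1_{[0,a_0]}(u)\dd u,\qquad P^*=\int P_u\,\rho(\mathrm du).
\]
Thus $u$ is close to $a_0$ under $P^*$. The first group of coordinates depends strongly on $u$, but only through moments of order at least $k$. The second group depends weakly on $u$, but through its variance, which the DDPM underestimates.

The target is even, hence centered. By Lemma \ref{lem:g}(i) and the Brascamp--Lieb inequality, $P_u$ has Poincar\'e constant at most $4$. Lemma \ref{lem:mix} with $z=a_0-u$ shows that $P^*$ has Poincar\'e constant at most $8$.

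By \eqref{self},
\begin{equation}\label{pit}
\pi_t(y,y')\propto\exp\Bigl(-\frac{|y|^2}2-\frac{|y'|^2}{2(1+t)}\Bigr)\int_0^{a_0}e^{\ell_t(u,y,y')+pu}\dd u,
\end{equation}
where
\[
\ell_t(u,y,y')=\sum_{j=1}^n\log g_{t^{k/2}u}(y_j)+\sum_{j=1}^n\log\tilde g_{\frac{2t}{1+t}\kappa u}\Bigl(\frac{y_j'}{\sqrt{1+t}}\Bigr).
\]
By Lemma \ref{lem:g}(iii), $\ell_t-C_0|y|^2-C_0|y'|^2$ is jointly concave in $(u,y,y')$. Marginals of log-concave functions are log-concave \cite{Pr73}, so $\nabla^2\log\pi_t\preceq2C_0I_d$. The log-Hessian of a mixture is an average of the log-Hessians of its components plus a covariance matrix. Hence Lemma \ref{lem:g}(i) gives $\nabla^2\log\pi_t\succeq-\frac32I_d$. Therefore $P^*\in\cls(2C_0,8)$.

\paragraph{Step 2: the iterates.}
Fix a schedule with $N\leq n^{1/4}$. For $0\leq i<N$, let $u_i$ be the mean of the density proportional to $e^{\ell_{t_i}(u,\Y_i)+pu}$ on $[0,a_0]$. Write
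\[
\hat X_{t_i}=\bigl((x_{i,j})_{j\leq n},\,((1+t_i)z_{i,j})_{j\leq n}\bigr),\qquad W=\bigl((B^j)_{j\leq n},\,(\tilde B^j)_{j\leq n}\bigr).
\]
The Gaussian factor in \eqref{pit} contributes the drift $x'/(1+t)$ to each coordinate $x'$ of the second group, and nothing to the first. So \eqref{euler} becomes
\begin{equation}\label{xz}
x_{i+1,j}=x_{i,j}+h_ib_{i,j}+B^j_{t_{i+1}}-B^j_{t_i},\qquad
z_{i+1,j}=z_{i,j}+\frac{h_i\tilde b_{i,j}+\tilde B^j_{t_{i+1}}-\tilde B^j_{t_i}}{1+t_{i+1}}.
\end{equation}
Here $b_{i,j}$ and $\tilde b_{i,j}$ are the averages of $t_i^{-1/2}\nabla_{y_j}\ell_{t_i}$ and $t_i^{-1/2}\partial_{y'_j}\ell_{t_i}$ under the density that defines $u_i$. By Lemma \ref{lem:g}(ii),
\begin{equation}\label{bb}
|b_{i,j}|\lesssim\min\{u_i(\sqrt{t_i}+|x_{i,j}|)^{k-1},1\},\qquad
|\tilde b_{i,j}|\lesssim\min\{\kappa u_i(\sqrt{t_i}+|z_{i,j}|),1\}.
\end{equation}
We set $x,z,b,\tilde b,u$ equal to zero at index $-1$. Then \eqref{xz} also holds for $i=-1$.

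For $0\leq i\leq N$ put
\[
\Gamma_{i,j}=1+\frac{|B^j_{t_i}|}{\sqrt{t_i}}+\frac1{\sqrt{t_i}}\Bigl|\sum_{l=-1}^{i-1}\frac{\tilde B^j_{t_{l+1}}-\tilde B^j_{t_l}}{1+t_{l+1}}\Bigr|.
\]
For each $i$, these variables are independent in $j$, and their moments are bounded uniformly in the schedule. The drifts in \eqref{xz} are bounded, so $|x_{i,j}|+|z_{i,j}|\lesssim\sqrt{t_i}\,\Gamma_{i,j}$. Inserting this into \eqref{bb} and using $\min\{r^{k-1},1\}\leq r$, we get
\begin{equation}\label{size}
|x_{i,j}|+|z_{i,j}|+|b_{i,j}|+|\tilde b_{i,j}|\lesssim\sqrt{t_i}\,\Gamma_{i,j}.
\end{equation}
By Chebyshev's inequality and a union bound, there is an event $\Omega_1$ of probability $1-O(N/n)$ on which $\sum_j\Gamma_{i,j}^{2k-2}\lesssim n$ for all $i$.

\paragraph{Step 3: the sampler selects $u\approx0$.}
For $-1\leq i\leq N$ define
\[
S_i=\sum_{j=1}^n\Psi(t_i,x_{i,j})+2\kappa\sum_{j=1}^n\Bigl(z_{i,j}^2-\frac{t_i}{1+t_i}\Bigr).
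\]
Then $S_{-1}=0$, and $S_i=\partial_u\ell_{t_i}(0,\Y_i)$ for $0\leq i<N$. Suppose $S_i\leq-2p$. By concavity in $u$, the density that defines $u_i$ then has logarithmic derivative at most $-p$. It is thus stochastically dominated by the exponential law of rate $p$. Hence
\begin{equation}\label{trap}
S_i\leq-2p\quad\Longrightarrow\quad u_i\leq1/p.
\end{equation}

Write $S_l=\sum_{i=-1}^{l-1}D_i+M_l$, where $D_i=\E[S_{i+1}-S_i\mid\mathcal F_i]$ and $M$ is a martingale. The Gaussian Poincar\'e inequality, applied to each Brownian increment, gives
\[
\E M_N^2\leq\sum_{i=-1}^{N-1}h_i\sum_{j=1}^n\E\bigl[|\nabla\Psi(t_{i+1},x_{i+1,j})|^2+16z_{i+1,j}^2\bigr]\lesssim n.
\]
By Doob's inequality, there is an event $\Omega_2$ of probability at least $0.9$ on which $\max_l|M_l|\lesssim\sqrt n$.

To compute $D_i$, note that
\begin{equation}\label{bias}
\frac{h_i}{(1+t_{i+1})^2}-\Bigl(\frac{t_{i+1}}{1+t_{i+1}}-\frac{t_i}{1+t_i}\Bigr)=-\frac{h_i^2}{(1+t_i)(1+t_{i+1})^2}\leq-\frac{h_i^2}8.
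\end{equation}
This is the variance bias of the DDPM. Together with \eqref{heat} and \eqref{xz}, it gives
\[
D_i\leq\sum_j\bigl[\Psi(t_i,x_{i,j}+h_ib_{i,j})-\Psi(t_i,x_{i,j})\bigr]+2\kappa\sum_j\Bigl[\Bigl(z_{i,j}+\frac{h_i\tilde b_{i,j}}{1+t_{i+1}}\Bigr)^2-z_{i,j}^2\Bigr]-\frac{\kappa nh_i^2}4.
\]
By the mean value theorem, \eqref{heat}, \eqref{bb} and \eqref{size}, on $\Omega_1$ we have
\begin{equation}\label{Di}
D_i\leq Cnh_iu_i(t_i^{k-1}+\kappa^2t_i)-\kappa nh_i^2/4\qquad(-1\leq i<N).
\end{equation}

We claim that if $\kappa N$ is below a small constant, then on $\Omega_1\cap\Omega_2$,
\begin{equation}\label{claim}
u_l\leq1/p\qquad\text{for all }l<N\text{ with }t_l\geq\tau.
\end{equation}
We use induction on $l$, and sum \eqref{Di} over $-1\leq i<l$.
\begin{itemize}
\item If $t_i<\tau$, then $t_i^{k-1}\leq\kappa^2t_i$ by \eqref{par}, and $u_i\leq1$. The positive terms with such $i$ sum to $O(n\kappa^2t_l^2)$.
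\item If $t_i\geq\tau$, then $u_i\leq1/p$ by the induction hypothesis. The positive terms with such $i$ sum to $O(n/p)=O(\sqrt n)$.
\item By the Cauchy--Schwarz inequality, $\sum_{i=-1}^{l-1}h_i^2\geq t_l^2/N$.
\end{itemize}
Also $|M_l|+2p\lesssim\sqrt n$, and $\sqrt n\leq n\kappa^2t_l^2$ by \eqref{par}. Consequently
\[
S_l+2p\leq n\kappa^2t_l^2\Bigl(C_2-\frac1{4\kappa N}\Bigr)
\]
for a constant $C_2\geq1$. If $N\leq(4C_2\kappa)^{-1}$, the right-hand side is nonpositive, and \eqref{trap} proves \eqref{claim}. From now on we assume this bound on $N$. It is the one in the theorem.

\paragraph{Step 4: conclusion.}
On $\Omega_1\cap\Omega_2$, \eqref{bb} and \eqref{claim} give $\sum_j|b_{i,j}|^2\lesssim nu_i^2t_i^{k-1}\lesssim n\tau$ for all $i<N$. By \eqref{xz}, the first $nm$ coordinates of $\Y_N$ are then within distance $O(\sqrt{n\tau})=o(\sqrt n)$ of the standard normal vector $(B^j_{t_N}/\sqrt{t_N})_{j\leq n}$.

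Since $g_{a_0}\not\equiv1$, there is a bounded $1$-Lipschitz function $\varphi$ on $\R^m$ with $\int\varphi\phi_m=0$ and $\Delta:=\int\varphi g_{a_0}\phi_m>0$. The function $\Phi(y,y')=n^{-1}\sum_j\varphi(y_j)$ is $n^{-1/2}$-Lipschitz. For large $n$, uniformly in the schedule, $\Phi(\Y_N)\leq\Delta/3$ with probability at least $3/4$. On the other hand, $\rho$ concentrates at $a_0$, so $\Phi(\xi)\to\Delta$ in probability. For large $n$, every coupling therefore has $|\Y_N-\xi|\geq\Delta\sqrt n/3$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:crit}}\label{pr:crit}

In this subsection, constants are universal and $p=\sqrt d\geq2$.

\paragraph{Step 1: the target.}
The variable $-\log U$ is exponential with rate $p$. The family $N(0,(1+e^{-z})I_d)$, $z\geq0$, has Poincar\'e constants at most $2$ and Fisher information at most $d/8$. By Lemma \ref{lem:mix}, $P^*$ has Poincar\'e constant at most $3$.

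Fix $t$ and $q=|y|^2>0$. Let $\langle\cdot\rangle$ denote averaging under the density proportional to
\begin{equation}\label{post}
(1+tu)^{-d/2}\exp\Bigl(-\frac q{2(1+tu)}\Bigr)\cdot u^{p-1},\qquad0<u<1.
\end{equation}
Then $\nabla\log\pi_t(y)=-\lambda(q)y$, where $\lambda(q)=\langle(1+tu)^{-1}\rangle\in[\frac1{1+t},1]$. The derivative $\lambda'$ is minus one half of a variance, so $\lambda'\leq0$. The eigenvalues of $\nabla^2\log\pi_t(y)$ are $-\lambda$ and
\[
-\lambda-2q\lambda'=\lambda-2(q\lambda)'.
\]
They lie in $[-1,1]$ if $q\lambda(q)$ is nondecreasing.

Under \eqref{post}, $s=\log(1+tu)$ has density proportional to
\begin{equation}\label{posts}
\exp\Bigl(-\frac d2s-\frac q2e^{-s}\Bigr)\omega(s),\qquad\omega(s)=e^s(e^s-1)^{p-1}1_{(0,\log(1+t))}(s).
\end{equation}
So $r=s-\log q$ has density proportional to $\exp(-\frac d2r-\frac12e^{-r})\,\omega(r+\log q)$. Since $\omega$ is log-concave, this law decreases in the likelihood ratio order as $q$ increases. Hence $q\lambda(q)=\langle e^{-r}\rangle$ is nondecreasing. This proves the assertions about $P^*$.

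We also need the following estimate:
\begin{equation}\label{mle}
q\geq d(1+t/2)\quad\Longrightarrow\quad1-\frac{q\lambda(q)}d\leq\frac{16}{t\sqrt d}.
\end{equation}
The density \eqref{posts} vanishes at $s=0$, so its logarithmic derivative has nonnegative mean. That is,
\[
\frac{d-q\lambda(q)}2\leq1+(p-1)\Bigl\langle\frac{1+tu}{tu}\Bigr\rangle\leq\frac{2p}t\langle u^{-1}\rangle.
\]
If $q\geq d(1+t/2)$, the factor multiplying $u^{p-1}$ in \eqref{post} is increasing on $(0,1/2]$. The conditional mean of $u^{-1}$ on that interval is then at most its value under the prior, which is $2p/(p-1)\leq4$. So $\langle u^{-1}\rangle\leq4$, and \eqref{mle} follows.

\paragraph{Step 2: a comparison.}
Write $w_i=|\Y_i|^2/d=1+t_ia_i$. Given $\mathcal F_i$, the norm $|\Y_{i+1}|$ has the law of $|R_ie+\sqrt{\beta_i}Z|$, where $e$ is a unit vector and
\[
R_i=\frac{1-\beta_i\lambda(|\Y_i|^2)}{\sqrt{1-\beta_i}}\,|\Y_i|,\qquad\text{with $\lambda$ taken at }t=t_i.
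\]
This law is stochastically increasing in $R_i\geq0$, and $R_i$ is a nondecreasing function of $|\Y_i|$. We will use the identity
\begin{equation}\label{ident}
\frac{(w-\beta_i)^2}{w(1-\beta_i)}+\beta_i=1+t_{i+1}a\Bigl(1-\frac{\beta_i^2}w\Bigr)\qquad\text{for }w=1+t_ia>0.
\end{equation}
For all $i\geq0$,
\begin{equation}\label{dom}
|\Y_i|^2\text{ is stochastically dominated by }\bigl(1+t_i(1-\beta_{i-1}^2/2)\bigr)|Z|^2.
\end{equation}
This is clear for $i=0$. For the induction step, replace $\lambda$ by its lower bound $(1+t_i)^{-1}$ and $\Y_i$ by an $N(0,(1+t_i)I_d)$ vector. The next iterate is then Gaussian, with variance given by \eqref{ident} at $a=1$. In particular, $\E w_i\leq1+t_i\leq2$.

\paragraph{Step 3: the loss of variance.}
Let $z_i=w_i\lambda(dw_i)\in[0,w_i]$. Then
\[
\E[w_{i+1}\mid\mathcal F_i]=\frac{(w_i-\beta_iz_i)^2}{w_i(1-\beta_i)}+\beta_i.
\]
If $a_i\geq1/2$, then $(w_i-\beta_iz_i)^2\leq(w_i-\beta_i)^2+2w_i\beta_i(1-z_i)_+$ and $a_i/w_i\geq1/3$. So \eqref{mle} and \eqref{ident} give
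\begin{equation}\label{drift}
\E[a_{i+1}\mid\mathcal F_i]\leq\max\{a_i,1/2\}-\frac{\beta_i^2}3+\frac{32\beta_i}{t_i^2\sqrt d}.
\end{equation}
The left-hand side is a nondecreasing function of $a_i$, so \eqref{drift} also holds when $a_i<1/2$.

If $t_N<\tau$, then \eqref{crit} is trivial. Otherwise let $l\geq0$ be the first index with $t_l\geq\tau$, and put $B=\sum_{i=l-1}^{N-1}\beta_i^2$. Since $\beta_it_i^{-2}\leq t_i^{-2}-t_{i+1}^{-2}$, we have $\sum_{i\geq l}\beta_it_i^{-2}\leq\tau^{-2}$.

Let $M_j=\sum_{i=l}^{j-1}(a_{i+1}-\E[a_{i+1}\mid\mathcal F_i])$. We have
\[
\Var(|\Y_{i+1}|^2\mid\mathcal F_i)=4\beta_iR_i^2+2\beta_i^2d\leq4\beta_i\E[|\Y_{i+1}|^2\mid\mathcal F_i].
\]
Hence $\E M_N^2\leq8/(d\tau^2)$, and Doob's inequality gives $\E\max_j|M_j|\lesssim1/(\tau\sqrt d)$. By \eqref{dom}, $V=(a_l-1+\beta_{l-1}^2/3)_+$ also has mean $O(1/(\tau\sqrt d))$.

Now sum \eqref{drift} from the last index $i\in[l,N-1]$ with $a_i\leq1/2$, or from $l$ if there is none. This gives
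\[
a_N\leq\max\Bigl\{\frac12,\,1-\frac B3\Bigr\}+V+\frac{32}{\tau^2\sqrt d}+2\max_j|M_j|.
\]
Therefore
\[
\frac{\E|\Y_N|^2}d\leq2-\frac{\min\{1,B\}}3+\frac C{\tau^2\sqrt d},\qquad\text{whereas}\qquad\frac{\E|\xi|^2}d=2-\frac1{p+1}.
\]
Since $\wass_2(\Y_N,P^*)\geq(\|\xi\|_2-\|\Y_N\|_2)_+\geq(\|\xi\|_2^2-\|\Y_N\|_2^2)/(3\sqrt d)$, we obtain \eqref{crit}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pr:upper}

In this subsection, constants depend only on $K$ and $\Lambda$. Fix $P^*\in\cls(K,\Lambda)$ and put $L=\max\{K+1,\Lambda\}$. By \eqref{hess},
\[
\nabla v(t,x)\preceq\frac{K+1}tI_d,\qquad\|\nabla v(t,x)\|_{op}\leq\frac Lt.
\]
The following estimate is proved in Appendix \ref{app:v}.

\begin{lemma}\label{lem:v}
$\|v(t,X_t)\|_2\lesssim\sqrt{td}$ for all $0<t<1$.
\end{lemma}

For each $s>0$, $v$ is thus Lipschitz and of linear growth, uniformly on $[s,1)$. So \eqref{sde} has a unique strong solution on $[s,1]$ from any starting point. Let $Q_{s,t}$ be its transition kernel.

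The function $F(t,x)=f_t(x/\sqrt t)$ solves $\partial_tF+\frac12\Delta F=0$, and $v=\nabla\log F$. This has two standard consequences. First, for $s<r<1$, the kernel $Q_{s,r}(x,\cdot)$ has density proportional to $F(r,y)e^{-|y-x|^2/(2(r-s))}$. Second, by It\^o's formula,
\begin{equation}\label{ito}
\mathrm d\tilde X_t=(v(t,\tilde X_t)+b_t)\dd t+\mathrm dW_t\quad\Longrightarrow\quad\mathrm dv(t,\tilde X_t)=\nabla v(t,\tilde X_t)(\mathrm dW_t+b_t\dd t).
\end{equation}

The next lemma applies the heat flow transport of \cite{KM12,MS23} to the kernel $Q_{s,t}(x,\cdot)$, and follows its dependence on $x$.

\begin{lemma}\label{lem:kernel}
For $0<s\leq t\leq1$ and laws $\nu,\nu'$ with finite second moments,
\[
\wass_2(\nu Q_{s,t},\nu'Q_{s,t})\lesssim(t/s)^{1+K/2}\wass_2(\nu,\nu').
\]
\end{lemma}

\begin{proof}
By continuity we may take $t<1$. Fix starting points $x,x'$. Up to time $\min\{2s,t\}$, drive both solutions by the same noise. Their distance stays below $2^{K+1}|x-x'|$, which settles the case $t\leq2s$.

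For $r\geq2s$, the density $p_r$ of $Q_{s,r}(x,\cdot)$ solves the continuity equation with the Lipschitz velocity field
\[
v(r,y)-\frac12\nabla\log p_r(y)=\frac12v(r,y)+\frac{y-x}{2(r-s)}.
\]
Its flow therefore carries $p_{2s}$ to $p_r$. Continue the two solutions along the flows for $x$ and $x'$ respectively. Their distance $D$ satisfies, for almost every $r$,
\[
D'(r)\leq\Bigl(\frac{K+1}{2r}+\frac1{2(r-s)}\Bigr)D(r)+\frac{|x-x'|}{2(r-s)}.
\]
Divide by $r^{(K+1)/2}(r-s)^{1/2}$ and integrate over $[2s,t]$. This gives $D(t)\lesssim(t/s)^{1+K/2}|x-x'|$. It remains to average over an optimal coupling of $\nu$ and $\nu'$.
\end{proof}

For $K\geq1$ we also need a bound that involves no amplification.

\begin{lemma}\label{lem:girs}
Let $\tilde X$ be as in \eqref{ito} on $[t_0,1]$, where $b$ is progressively measurable and $\tilde X_{t_0}$ has the law of $X_{t_0}$. Put $H=1+\|\int_{t_0}^1|b_t|^2\dd t\|_4$. If $H\lesssim\eps^3\sqrt d$, then $\wass_2(\tilde X_1,P^*)\lesssim\eps\sqrt d$.
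\end{lemma}

\begin{proof}
Let $\ell=\int b_t\cdot\mathrm dW_t+\frac12\int|b_t|^2\dd t$. Then $\|\ell\|_4\lesssim H$ by the Burkholder--Davis--Gundy inequality. Girsanov's theorem, localization and Fatou's lemma give $\E[e^{-\ell}G(\tilde X_1)]\leq\int G\dd P^*$ for all measurable $G\geq0$.

Let $g$ be $1$-Lipschitz with $\int g\dd P^*=0$. The Poincar\'e inequality implies
\begin{equation}\label{expint}
\int e^{g/\sqrt\Lambda}\dd P^*\leq3;
\end{equation}
see \cite[Section 4.4]{BGL14}. Thus $\E\exp(g(\tilde X_1)/\sqrt\Lambda-\ell)\leq3$, and so $\|g(\tilde X_1)_+\|_4\lesssim H$. By Kantorovich duality, $\wass_1(\tilde X_1,P^*)\lesssim H$. The choice $g(x)=|x|-\E|\xi|$ gives $\|\tilde X_1\|_4+\|\xi\|_4\lesssim\sqrt d$. Now apply $\|\cdot\|_2\leq\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ to a $\wass_1$-optimal coupling.
\end{proof}

We use the dyadic schedules of Example \ref{ex:dyadic}. It suffices to reach error $O(\eps\sqrt d)$, since $\eps$ can then be rescaled. Let $\mu_j$ and $\nu_j$ be the laws of $X_{s_j}$ and $\hat X_{s_j}$. Thus $\mu_J=P^*$, and $\nu_J$ is the law of $\Y_N$. Within one block we use the martingale argument of \cite[Lemma 4.6]{Ko26}.

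\begin{lemma}\label{lem:block}
$\wass_2(\nu_{j+1},\nu_jQ_{s_j,s_{j+1}})\lesssim n_j^{-1}\bigl(\sqrt d\,s_j^{3/2}+\wass_2(\nu_j,\mu_j)\bigr)$.
\end{lemma}

\begin{proof}
Let $X'$ solve \eqref{sde} from $X'_{s_j}=\hat X_{s_j}$, with the same noise as $\hat X$. By \eqref{ito}, $v'_t=v(t,X'_t)$ is a square-integrable martingale. So $\Delta_i=\int_{t_i}^{t_{i+1}}(v'_r-v'_{t_i})\dd r$ has conditional mean zero. For each step in the block,
\[
\|X'_{t_{i+1}}-\hat X_{t_{i+1}}\|_2^2\leq(1+L/n_j)^2\|X'_{t_i}-\hat X_{t_i}\|_2^2+\|\Delta_i\|_2^2.
\]
Orthogonality of martingale increments gives $\sum_i\|\Delta_i\|_2^2\leq(s_j/n_j)^2\sup_{s_j\leq t<s_{j+1}}\|v'_t\|_2^2$.

To bound $\|v'_t\|_2$, couple $X'$ with a F\"ollmer process, optimally at time $s_j$ and with the same noise afterwards. The Lipschitz bound on $v$ and Lemma \ref{lem:v} give $\|v'_t\|_2\lesssim\sqrt{s_jd}+\wass_2(\nu_j,\mu_j)/s_j$. Since $(1+L/n_j)^{n_j}\leq e^L$, the lemma follows.
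\end{proof}

Put $\gamma=(1-K)/2$ and $e_j=\wass_2(\nu_j,\mu_j)/(\sqrt d\,s_j^{1+K/2})$. Telescoping with Lemmas \ref{lem:kernel} and \ref{lem:block} gives
\begin{equation}\label{tele}
\frac{\wass_2(\nu_l,\nu_0Q_{s_0,s_l})}{\sqrt d\,s_l^{1+K/2}}\lesssim\sum_{j<l}\frac{s_j^\gamma+e_j}{n_j}.
\end{equation}
By Lemma \ref{lem:v}, $\wass_2(\nu_0,\mu_0)\leq\|X_{s_0}-W_{s_0}\|_2\lesssim\sqrt d\,s_0^{3/2}$. With Lemma \ref{lem:kernel}, this gives $e_l\lesssim s_0^\gamma+\sum_{j<l}(s_j^\gamma+e_j)/n_j$. By the discrete Gronwall inequality,
\begin{equation}\label{gron}
\sum_j\frac1{n_j}\lesssim1\quad\Longrightarrow\quad\max_le_l\lesssim s_0^\gamma+\sum_j\frac{s_j^\gamma}{n_j}.
\end{equation}

\begin{proof}[Proof of (a)]
Here $\gamma>0$. Take the least $J$ with $s_0^\gamma\leq\eps$, and $n_j=\lceil s_j^{\gamma/2}/\eps\rceil$. Summing geometric series gives $\sum_j1/n_j\lesssim\sqrt\eps$, $\sum_js_j^\gamma/n_j\lesssim\eps$ and $N\lesssim J+1/\eps\lesssim1/\eps$. By \eqref{gron}, $e_J\lesssim\eps$.
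\end{proof}

In (b) and (c), assume $d\geq\eps^{-6}$. Couple the initial values by $\hat X_{t_0}=\sqrt{t_0}Z$ and $\tilde X_{t_0}=t_0\xi+\sqrt{t_0(1-t_0)}Z$, independently of the later noise. By \eqref{expint}, $D_0=\hat X_{t_0}-\tilde X_{t_0}$ satisfies $\|D_0\|_8\lesssim t_0\sqrt d$.

\begin{proof}[Proof of (b)]
Here $\gamma\leq0$. Take the least $J$ with $s_0\leq\eps^3/\sqrt d$, and $n_j=\lceil Js_0^\gamma/\eps\rceil$. Then $J\lesssim\log d$, and $N$ obeys the stated bound. By \eqref{gron}, $e_j\lesssim s_0^\gamma$ for all $j$. So \eqref{tele} gives $\wass_2(\nu_J,\nu_0Q_{t_0,1})\lesssim\eps\sqrt d$.

Let $X'$ solve \eqref{sde} from $\hat X_{t_0}$, and put $\tilde X_t=X'_t-(2-t/t_0)_+D_0$. This process has the form \eqref{ito} with $|b_t|\leq(L+1)t_0^{-1}|D_0|1_{\{t\leq2t_0\}}$. Hence $H\lesssim1+t_0d\lesssim\eps^3\sqrt d$. Since $\tilde X_1=X'_1$, Lemma \ref{lem:girs} gives $\wass_2(\nu_0Q_{t_0,1},P^*)\lesssim\eps\sqrt d$.
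\end{proof}

\begin{proof}[Proof of (c)]
Take $J=\lceil2\log_2d\rceil$ and $n_j=n:=\lceil2L\eps^{-3/2}d^{1/4}\sqrt J\rceil$. Then $N=Jn$ obeys the stated bound. We pull the diffusion towards the Euler scheme with a feedback drift, as in the couplings of \cite{HMS11,AC24}. Define $\tilde X$ by \eqref{ito} with
\[
b_t=\frac{2L}{t_i}D_i\quad\text{for }t_i\leq t<t_{i+1},\qquad D_i=\hat X_{t_i}-\tilde X_{t_i}.
\]
Put $\eta_i=Lh_i/t_i\leq L/n\leq1/2$. By \eqref{ito},
\begin{align*}
D_{i+1}&=R_i-\int_{t_i}^{t_{i+1}}(t_{i+1}-r)\nabla v(r,\tilde X_r)(\mathrm dW_r+b_r\dd r),\\
R_i&=(1-2\eta_i)D_i+h_i\bigl(v(t_i,\hat X_{t_i})-v(t_i,\tilde X_{t_i})\bigr).
\end{align*}
We have $|R_i|\leq(1-\eta_i)|D_i|$. The Lebesgue integral has norm at most $\eta_i^2|D_i|\leq\eta_i|D_i|$. The stochastic integral $I_i$ has conditional mean zero, and $\|I_i\|_8^2\lesssim h_id/n^2$ by the Hilbert space Burkholder--Davis--Gundy inequality.

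For random vectors with $\E[I\mid R]=0$ one has $\|R+I\|_8^2\leq\|R\|_8^2+7\|I\|_8^2$; see \cite{RX16} or \cite[Lemma 4.5]{Ko26}. Combining this with $(a+\eta x)^2\leq a^2/(1-\eta)+\eta x^2$, we get
\[
\|D_{i+1}\|_8^2\leq\|D_i\|_8^2+Ch_id/n^2.
\]
Since $t_0\leq d^{-2}$, it follows that $\|D_i\|_8^2\lesssim t_i(d^{-1}+d/n^2)$. In particular, $\|D_N\|_2\lesssim\eps\sqrt d$. Moreover,
\[
H\lesssim1+\sum_i\frac{h_i}{t_i^2}\|D_i\|_8^2\lesssim1+\frac{Jd}{n^2}\lesssim\eps^3\sqrt d.
\]
Lemma \ref{lem:girs} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pr:cor}

The upper bounds are in Theorem \ref{thm:upper}. The last assertion follows from Theorems \ref{thm:poly} and \ref{thm:upper}(c), because $N^*$ is monotone in $K$ and in $\eps$.

For $K<1$, take $P^*=N(0,2I_d)$, as in \cite[Proposition 3.1]{Ko26}. Each coordinate of $\hat X_{t_i}/(1+t_i)$ follows the second recursion in \eqref{xz} with $\tilde b=0$. By \eqref{bias} and the Cauchy--Schwarz inequality, each coordinate of $\Y_N$ has variance at most
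\[
1+t_N-\frac{t_N}{8(N+1)}\leq2-\frac1{8(N+1)}.
\]
Hence $\wass_2(\Y_N,P^*)\gtrsim\sqrt d/N$.

For $K=1$, take the target of Theorem \ref{thm:crit} and $\tau=d^{-1/8}\leq1/4$. If $t_N\leq1/2$, the error is at least of order $\sqrt d$ by \eqref{dom}. The same holds by \eqref{crit} if some $\beta_i$ in the sum exceeds $1/2$. Otherwise, summing over the same indices,
\[
\sum\beta_i\geq\frac12\sum\log\frac{t_{i+1}}{t_i}\geq\frac12\log\frac1{2\tau}\gtrsim\log d.
\]
Thus $\sum\beta_i^2\gtrsim N^{-1}\log^2d$. Since $d^{-1/4}\leq\eps$, \eqref{crit} gives $N^*\gtrsim\eps^{-1}\log^2d$ for small $\eps$. \qed

\appendix
\section{Appendix: Additional proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:mix}}\label{app:mix}

For smooth compactly supported $g$, put $G(z)=\int g\dd P_z$. Then $G'(z)=\Cov_{P_z}(g,\partial_z\log q_z)$, so $G'(z)^2\leq IA\int|\nabla g|^2\dd P_z$. Integrating by parts and dropping a nonpositive boundary term gives
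\[
\int(G-G(0))^2\dd\rho\leq\frac2p\int|G-G(0)||G'|\dd\rho.
\]
Hence $\Var_\rho(G)\leq4p^{-2}\int(G')^2\dd\rho$. The variance of $g$ under the mixture equals $\int\Var_{P_z}(g)\dd\rho+\Var_\rho(G)$, which gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:pair}}\label{app:pair}

It suffices to find a pair with positive leading parts such that
\begin{equation}\label{neg}
\chi<0\quad\text{on }\{\psi=0\}.
\end{equation}
Indeed, outside a large ball we have $\psi^2\gtrsim(1+|x|)^{2k}\gtrsim|\chi|$. Inside the ball, $\psi^2$ is bounded away from zero on the compact set where $\chi\geq0$. So \eqref{disc} holds once $\chi$ is multiplied by a small positive constant.

For $k=2$, take $\psi=x^2-1$ and $\chi=x^4-6x^2+3$. Then $\chi(\pm1)=-2$.

Now suppose that $(\psi,\chi)$ satisfies the lemma for $k$. We construct a pair $(\psi_*,\chi_*)$ for $2k$ on $(\R^m)^n$, with $n$ large. Constants below do not depend on $n$.

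By homogeneity and \eqref{disc}, there is $b\in(0,1)$ with $b\bar\psi^2\leq\bar\chi\leq\bar\psi^2$. Define
\[
\bar S=\sum_{j=1}^n\bar\psi(x_j),\qquad\bar G=\sum_{j=1}^n\bar\chi(x_j),\qquad\bar R=\sum_{j=1}^n(\bar\psi^2-\bar\chi)(x_j).
\]
Let $\psi_*\in\mathcal H_{2k}$ and $\chi_*\in\mathcal H_{4k}$ have leading parts
\[
\bar\psi_*=\bar S^2-\bar R,\qquad\bar\chi_*=\bar S^4-6\bar S^2\bar R+3\bar R^2+6b^{-2}\bar G(\bar S^2-\bar R).
\]
We have $0\leq\bar R\leq(1-b)\bar S^2$ and $\bar G\geq b\bar R$. Hence $\bar\psi_*\geq b\bar S^2$ and $\bar\chi_*\geq\bar S^4$, so both are positive away from the origin.

It remains to check \eqref{neg}. Fix $x$, and let $\mathsf S,\mathsf G,\mathsf R$ be the complex random variables obtained by evaluating $\bar S,\bar G,\bar R$ at $x+\mathrm iZ$. Put $S=\E\mathsf S$, $\sigma=\E(\mathsf S-S)^2$ and $V=\E\mathsf R-\sigma$. By independence of the blocks and \eqref{disc},
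\[
V=\sum_j(\psi^2-\chi)(x_j)\gtrsim\sum_j(1+|x_j|)^{2k}\geq n.
\]
Also $\psi_*(x)=S^2-V$. Suppose that $\psi_*(x)=0$.

Give $\mathsf S$ weight $1$, and give $\mathsf G$ and $\mathsf R$ weight $2$. The joint cumulants of total weight at most $2$ are $S=\pm V^{1/2}$ and $\sigma,\E\mathsf G,\E\mathsf R=O(V)$.

A joint cumulant of total weight $w\in\{3,4\}$ has at least two arguments, and is a sum of the corresponding cumulants of the blocks. It is unchanged if we subtract from each argument its value at $Z=0$. This subtraction lowers the degree of that argument in $x_j$ by one. So the cumulant is
\[
O\Bigl(\sum_j(1+|x_j|)^{wk-2}\Bigr)=O\bigl(V^{\frac w2-\frac1k}\bigr),
\]
where we used $\frac w2-\frac1k\geq1$.

Expand $\chi_*(x)=\E\bar\chi_*(x+\mathrm iZ)$ by the moment-cumulant formula. Terms containing a cumulant of weight $3$ or $4$ are $O(V^{2-1/k})$. The remaining terms add up to
\begin{align*}
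&(S^4+6S^2\sigma+3\sigma^2)-6(S^2+\sigma)(V+\sigma)+3(V+\sigma)^2+6b^{-2}(\E\mathsf G)(S^2-V)\\
&\qquad=S^4-6S^2V+3V^2=-2V^2.
\end{align*}
Thus $\chi_*=-2V^2+O(V^{2-1/k})$ on $\{\psi_*=0\}$. Since $V\gtrsim n$, this is negative for large $n$. \qed

\subsection{Proof of Lemma \ref{lem:g}}\label{app:g}

Put $r=1+|x|$ and $B=1+ar^k$. Outside a fixed ball, $\psi\asymp r^k$ and $\chi\asymp r^{2k}$. Inside it, $g_a\to1$ uniformly as $a\to0$. So for small $a$ we have $g_a\geq1/2$ and $g_a\asymp B^2$ everywhere. Counting degrees gives
\[
|\nabla g_a|\lesssim ar^{k-1}B,\quad\|\nabla^2g_a\|_{op}\lesssim ar^{k-2}B,\quad|\partial_ag_a|\lesssim r^kB,\quad|\partial_a\nabla g_a|\lesssim r^{k-1}B.
\]
Also $ar^{k-l}\leq a^{l/k}B$ for $l=1,2$. It follows that
\[
|\nabla\log g_a|\lesssim\frac{ar^{k-1}}B\leq a^{1/k},\qquad\|\nabla^2\log g_a\|_{op}\lesssim a^{2/k},\qquad|\partial_a\nabla\log g_a|\lesssim\frac{r^{k-1}}B.
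\]
This proves (i) and (ii) for small $a_0$.

For (iii), a direct computation gives
\[
-g_a^2\,\partial_a^2\log g_a=\tfrac12(\psi^2-4\chi)+\tfrac12(\psi+2a\chi)^2\gtrsim r^{2k}B^2.
\]
Both terms are nonnegative. The first gives the lower bound inside the ball, and the second gives it outside. Hence
\[
-\partial_a^2\log g_a\gtrsim r^{2k}/B^2\gtrsim|\partial_a\nabla\log g_a|^2.
\]
By the Schur complement criterion, the Hessian of $\log g_a(x)-C_0|x|^2$ in $(a,x)$ is negative semidefinite for large $C_0$. \qed

\subsection{Proof of Lemma \ref{lem:v}}\label{app:v}

Let $Y=\sqrt t\,\xi+\sqrt{1-t}\,Z$. The Poincar\'e inequality gives $\E|Y|^2\leq\Lambda d$. Integration by parts gives $\E|\nabla\log\pi_t(Y)|^2=-\E\Delta\log\pi_t(Y)\leq\Lambda d$. This settles the case $t\geq1/2$.

Let $t\leq1/2$ and $m(Y)=\E[\xi\mid Y]$. By Tweedie's formula, $v(t,\sqrt tY)=(m(Y)-\sqrt tY)/(1-t)$. We bound $m$ by a standard duality argument; compare \cite{KP23}. Fix a coordinate $j$ and put $G(x)=\E m_j(\sqrt tx+\sqrt{1-t}Z)$. Gaussian integration by parts and Bessel's inequality give $\E|\nabla G(\xi)|^2\leq\frac t{1-t}\E m_j(Y)^2$. By the Poincar\'e inequality,
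\[
\E m_j(Y)^2=\Cov(\xi_j,G(\xi))\leq\Lambda\sqrt{2t\E m_j(Y)^2}.
\]
Hence $\E|m(Y)|^2\leq2\Lambda^2td$, and the lemma follows. \qed

\end{document}
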